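\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round,sort]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[compact]{titlesec}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Qstruct}{\mathcal{Q}_{\mathrm{struct}}}
\newcommand{\Rank}{\operatorname{Rank}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{A Counting Proof of the Incompatibility of\\
Differentiable Sorting and Rank Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a counting proof of Kim's theorem that SoftSort-type relaxations and
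batchwise soft ranks are not admissible within-vector rank normalizers. The rank
map $\rho$ is idempotent, so an admissible operator satisfies $Q = Q \circ \rho$
and takes at most $d!$ values in dimension $d$. Both families take more. This one
bound replaces the separate counterexamples of the original proof, and it needs
no convexity, monotonicity or continuity of the kernel. The same identity proves
Kim's representation theorem for admissible operators, without the interpolation
argument used there.
\end{abstract}

\section{Introduction}
\label{sec:intro}
When only the order of the entries of a score vector carries meaning, it is
natural to normalize the vector by its ranks. \citet{Kim2025} proposed three
axioms for such a normalizer: invariance under increasing changes of scale,
independence of the surrounding batch, and a Lipschitz bound in terms of ranks.

Differentiable sorting replaces ranks by surrogates through which gradients can
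pass~\citep{Blondel2020,Cuturi2019,Grover2019,Prillo2020}. The main theorem of
\citet[Theorem~3.7]{Kim2025} says that two families of these surrogates violate
the axioms. Its proof treats a two-dimensional Gaussian kernel by rescaling an
input, with other kernels and dimensions left to a remark. It treats batchwise
operators by constructing two batches around a common sample. A second theorem
\citep[Theorem~4.1]{Kim2025} describes all admissible operators and is proved
separately, through two lemmas and a piecewise linear interpolation. We know of
no other proofs of these theorems.

We derive both theorems from one identity. After recalling the axioms
(\S\ref{sec:setup}), we evaluate an admissible operator at the rank vector of its
own input and find that it has at most $d!$ values
(Proposition~\ref{prop:count}). Incompatibility follows by counting
(Theorem~\ref{thm:incompat}), and the representation by restricting the operator
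to rank vectors (Theorem~\ref{thm:form}). The proofs use no outside result. A
supplement, on which neither theorem depends, records which axiom each family
violates and by how much (Proposition~\ref{prop:margins}).

The ingredients are familiar. That ranks are a maximal invariant for increasing
transformations is classical~\citep[Chapter~6]{Lehmann1959}, and the
corresponding orbits are surveyed by \citet[\S2]{Marichal2009}. The discrete
range of hard ranking is the usual motivation for relaxing
it~\citep{Cuturi2019,Prillo2020}. Kim also notes that there are finitely many
rank vectors, and that the Lipschitz axiom forces equal outputs at equal ranks
\citep[Proposition~3.5 and Remark~3.6]{Kim2025}, using these facts to compare the
axioms with one another. Our contribution is to see that, together with
idempotence, they suffice for both theorems.

\section{Setup}
\label{sec:setup}
\paragraph{Samples and batches.}
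A \emph{sample} is a vector in $\R^d$ with distinct coordinates, and a
\emph{batch} is a finite set of at least two samples. A function $g:\R\to\R$ acts
on vectors by $g^{\otimes d}(x) := (g(x_1),\ldots,g(x_d))$.

\paragraph{Rank representation.}
For $d \ge 2$, the rank vector of a sample $x$ has coordinates
\begin{equation}
  \rho_i(x) := \frac{\#\{j : x_j < x_i\}}{d-1}.
\end{equation}
For $d=1$ we put $\rho := 0$. In either case the set $\mathcal{R}$ of rank
vectors has $d!$ elements.

\paragraph{Admissibility.}
An \emph{operator} assigns a number $Q(x \mid B) \in [0,1]$ to a sample $x$ and a
batch $B$. By its \emph{values} we mean the numbers $Q(x \mid B)$ with $x \in B$.

\begin{definition}[\citealp{Kim2025}]
\label{def:admissible}
The class $\Qstruct$ of \emph{admissible} operators is defined by three
conditions.

\medskip\noindent
\textbf{(C1) Monotone invariance.} $Q(g^{\otimes d}(x) \mid B) = Q(x \mid B)$ for
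all $x$, $B$ and strictly increasing $g$.

\medskip\noindent
\textbf{(C2) Batch independence.} $Q(x \mid B_1) = Q(x \mid B_2)$ whenever
$x \in B_1 \cap B_2$.

\medskip\noindent
\textbf{(C3) Lipschitz stability.} For some finite $L$ and all $x, x', B$,
\begin{equation}
  |Q(x \mid B) - Q(x' \mid B)| \le L \norm{\rho(x) - \rho(x')}.
  \label{eq:C3}
\end{equation}
\end{definition}

Under (C2), $Q(x)$ denotes the output in any batch containing $x$. Any two
samples lie in a common batch, so \eqref{eq:C3} then holds with $B$ deleted.

Our convention for $d=1$ imposes no extra requirement. It makes (C3) read
$Q(x \mid B) = Q(x' \mid B)$, which already follows from (C1) with
$g(u) = u + x' - x$.

\section{Structural Incompatibility}
\label{sec:incompat}
We first specify the two families, each somewhat more broadly than
\citet{Kim2025}, and then count their values.

\paragraph{SoftSort-type operators.}
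Let $d \ge 2$, $\tau > 0$ and $k(u) := \exp(-\tau\phi(u))$, where
$\phi:\R\to\R$ vanishes at $0$ and takes infinitely many values on each of
$(-\infty,0)$ and $(0,\infty)$. This allows $\phi(u) = |u|^p$ for $p>0$. It also
allows every strictly convex $\phi$ with $\phi(0)=0$, since such a function takes
each value at most twice. Write $x_{(i)}$ for the $i$th largest coordinate of
$x$. A \emph{SoftSort-type operator} is any of the batch-independent functions
\begin{equation}
  W_{ij}(x) := \frac{k(x_i - x_j)}{1 + k(x_i - x_j)} \quad (i \ne j),
  \qquad
  S_{ij}(x) := \frac{k(x_{(i)} - x_j)}{\sum_{l=1}^d k(x_{(i)} - x_l)}.
  \label{eq:softsort}
\end{equation}
The operator of \citet[Proposition~3.1]{Kim2025} is $W_{12}$ with $d=2$ and
$\phi(u) = u^2$, and the kernels and dimensions of Remark~3.2 there are all
included. The matrix $(S_{ij})$ is SoftSort itself~\citep{Prillo2020}, with
distance $\phi(a-b)$ and temperature $1/\tau$.

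\paragraph{Batchwise rank operators.}
Let $s$ be a real-valued score on samples that takes infinitely many values. A
\emph{batchwise rank operator} is a family of operators $Q^\lambda$ such that
\begin{equation}
  \lim_{\lambda\to\infty} Q^\lambda(x \mid B)
  = \Rank_B(x) := \frac{\#\{y \in B : s(y) < s(x)\}}{|B|-1}
  \label{eq:consistent}
\end{equation}
whenever $x \in B$ and the scores in $B$ are distinct. The setting of
\citet[Proposition~3.3]{Kim2025}, which models NeuralSort, SinkhornSort and
projection onto the permutahedron, is the scalar case $d=1$, $s(x)=x$.

\begin{proposition}
\label{prop:count}
An admissible operator satisfies $Q(x) = Q(\rho(x))$ for every sample $x$. Hence
it takes at most $d!$ values.
\end{proposition}

\begin{proof}
The vector $\rho(x)$ is a sample whose coordinates are in the same order as those
of $x$, so $\rho(\rho(x)) = \rho(x)$. Put $x' = \rho(x)$ in \eqref{eq:C3}.
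\end{proof}

\begin{theorem}[Structural incompatibility]
\label{thm:incompat}
No SoftSort-type operator lies in $\Qstruct$. A batchwise rank operator
$Q^\lambda$ lies outside $\Qstruct$ for all sufficiently large $\lambda$, and in
the scalar case for every $\lambda$ at which it takes more than one value.
\end{theorem}

\begin{proof}
It suffices to find more than $d!$ values.

The operator $W_{ij}$ is an injective function of $k(x_i - x_j)$, so it takes
infinitely many. The entries $S_{i1},\ldots,S_{id}$ have a common range, because
permuting the coordinates of $x$ permutes them. Their ratios include the
infinitely many numbers $k(x_{(i)} - x_j)$, so this range is infinite too.

In a batch of $d!+1$ samples with distinct scores, the limits
\eqref{eq:consistent} are distinct. Hence $Q^\lambda$ takes at least $d!+1$
values for all large $\lambda$. For $d=1$, any two values already exceed the
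bound.
\end{proof}

\begin{remark}
Kim's batchwise argument is likewise for $\lambda$ beyond a threshold. Some such
qualification is necessary, since \eqref{eq:consistent} allows $Q^\lambda$ to be
constant, and thus admissible, for small $\lambda$. If a scalar operator is
normalized to send the extreme elements of a batch exactly to $0$ and $1$ at each
$\lambda$, the theorem excludes it at each $\lambda$.
\end{remark}

\begin{remark}
\label{rem:gradient}
The count is not tied to the formulas \eqref{eq:softsort}. If $f'(0) \neq 0$,
then $f(h)$ tends to $f(0)$ as $h \to 0$ and differs from it for small $h \ne 0$,
so $f$ takes infinitely many values. Thus a batch-independent operator with a
nonzero partial derivative at even one sample is inadmissible.
\end{remark}

Alongside the theorem, Kim gives lower bounds for the violations of (C1) and
(C2). For completeness we record these violations, with sharp constants for (C1).
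Part~(ii) and its proof are Kim's.

\begin{proposition}[Margins]
\label{prop:margins}
\textnormal{(i)} If $\phi$ is continuous at $0$, then each SoftSort-type operator
$Q$ fails \textnormal{(C1)}. If also $\phi \ge 0$ and $\phi(u) \to \infty$ as
$|u| \to \infty$, then for every $\tau>0$,
\[
  \sup_{x,\,g} \bigl|Q(g^{\otimes d}(x)) - Q(x)\bigr| =
  \begin{cases}
    1/2 & \text{if } Q = W_{ij},\\
    1 - 1/d & \text{if } Q = S_{ij},
  \end{cases}
\]
where $x$ ranges over samples and $g$ over strictly increasing functions.

\textnormal{(ii)} Let $Q^\lambda$ be a scalar batchwise rank operator. If $z$ is
the largest element of $B^-$ and the smallest of $B^+$, then
$Q^\lambda(z \mid B^-) - Q^\lambda(z \mid B^+) \to 1$. Hence \textnormal{(C2)}
fails for large $\lambda$.
\end{proposition}

\begin{proof}
Appendix~\ref{app:proofs} contains the calculation.
\end{proof}

\section{The Admissible Class}
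\label{sec:structure}
\begin{theorem}[Representation form]
\label{thm:form}
If $Q$ is admissible with constant $L$, then $Q(x) = H(\rho(x))$ for an
$L$-Lipschitz function $H : \mathcal{R} \to [0,1]$.

Conversely, let $Q(x \mid B) = H_B(\rho(x))$, where each
$H_B : \mathcal{R} \to [0,1]$ is $L$-Lipschitz. Then $Q$ satisfies
\textnormal{(C1)} and \textnormal{(C3)}. It satisfies \textnormal{(C2)} exactly
when a single function $H$ gives $Q(x \mid B) = H(\rho(x))$ for all $B$ and all
$x \in B$.
\end{theorem}

\begin{proof}
Let $H$ be the restriction of $Q$ to $\mathcal{R}$. Then $Q = H \circ \rho$ by
Proposition~\ref{prop:count}. Since $\rho$ fixes each point of $\mathcal{R}$,
inequality \eqref{eq:C3} on $\mathcal{R}$ says that $H$ is $L$-Lipschitz.

In the other direction, increasing maps preserve ranks, which gives (C1), and the
Lipschitz bound for $H_B$ gives (C3). A single $H$ gives (C2) at once, and (C2)
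gives a single $H$ by the first part.
\end{proof}

\section{Discussion}
\label{sec:discussion}
The original arguments are already elementary, so the gain is in the number of
separate steps. Kim's two theorems draw on three propositions and two lemmas.
Here both rest on the two-sentence proof of Proposition~\ref{prop:count}.
Counting removes the need to match two inputs with the same order, or two batches
with a common sample. It also needs no monotonicity of the output under
rescaling, which is why all kernels and dimensions are handled together. Defining
$H$ by restriction removes both the interpolating function and the check that $H$
is well defined.

The count alone does not measure the violation of an individual axiom. That takes
the separate calculation in Proposition~\ref{prop:margins}. It does show that no
change of parameterization can reconcile the axioms with gradient-based training
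through the input: by Remark~\ref{rem:gradient}, an admissible operator has zero
gradient at every sample where it has one.

\appendix
\section{Proof of the Margins}
\label{app:proofs}
\begin{proof}[Proof of Proposition~\ref{prop:margins}]
(i) We use the standard argument that a scale-invariant function with a limit at
the origin is constant. For every sample $x$, continuity of $\phi$ at $0$ gives
\begin{equation}
  W_{ij}(tx) \to 1/2, \qquad S_{ij}(tx) \to 1/d
  \qquad \text{as } t \downarrow 0.
  \label{eq:collapse}
\end{equation}
Under (C1) we would have $Q(x) = Q(tx)$ for all $t>0$, so $Q$ would be constant.
But $Q$ takes infinitely many values, by the proof of
Theorem~\ref{thm:incompat}.

Under the further assumptions, $0 < k \le 1$ and $k(u) \to 0$ as
$|u| \to \infty$. Thus $0 \le W_{ij} \le 1/2$, and $W_{ij}(tx) \to 0$ as
$t \to \infty$. Any two positive multiples of $x$ are related by an increasing
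$g$, so \eqref{eq:collapse} shows that the supremum is $1/2$.

For $S_{ij}$ there are two cases, each preserved by strictly increasing maps. If
$x_j \neq x_{(i)}$, the numerator $w$ in \eqref{eq:softsort} is at most $1$ and
the denominator is at least $1+w$. Hence
$0 \le S_{ij}(x) \le 1/2 \le 1 - 1/d$. If $x_j = x_{(i)}$, then
$1/d \le S_{ij}(x) \le 1$. The supremum is therefore at most $1 - 1/d$. In the
second case $S_{ij}(tx) \to 1$ as $t \to \infty$, and \eqref{eq:collapse} gives
equality.

(ii) We have $\Rank_{B^-}(z) = 1$ and $\Rank_{B^+}(z) = 0$. Apply
\eqref{eq:consistent} to both batches.
\end{proof}

\end{document}
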